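# The Price of Unpairing: When Unpreferred Responses Alone Suffice to Align Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Density Ratio Optimization (DDRO) aligns a language model from separate collections of preferred and unpreferred responses. In experiments it keeps up with a paired method even when its data come from breaking up pairwise comparisons. We determine when the pairing can be discarded, and at what cost. The goal is a policy that no competitor with density ratio at most $N$ relative to the reference can noticeably beat.

For arbitrary preference models, we prove that unpaired data permit consistent alignment if and only if one pattern on three responses is absent. The worst-case rate is then $n^{-1/3}$. For every model satisfying strong stochastic transitivity and the stochastic triangle inequality, we determine the minimax regret of paired, unpaired, preferred-only and unpreferred-only data, up to absolute constants and at every sample size.

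Under Bradley–Terry or Thurstone preferences, the unpreferred responses alone are worth as much as the complete comparisons, whereas the preferred responses alone need $N$ times as many samples. One rule is optimal for unpaired data in all these transitive models: fit the unpreferred responses, and keep the reference outputs to which the fit assigns the lowest density ratio.

## 1 Introduction

Large language models are commonly aligned with comparisons, each consisting of a prompt, a preferred response and an unpreferred response. Direct Preference Optimization (DPO; Rafailov et al., 2023) uses the two responses together. KTO (Ethayarajh et al., 2024) and DDRO (Higuchi and Suzuki, 2025) need only two unlinked collections.

Higuchi and Suzuki sought a method that remains statistically consistent when human preferences follow no prescribed model. They also reported an unexpected finding. After they split a paired dataset into its two halves, DDRO performed about as well as DPO.

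Their theory does not explain this finding. It proves convergence to the distribution of preferred responses, but that distribution is only the winner of two draws from the reference, and much better policies may be learnable from the same comparisons. Two questions remain. For which preferences can unpaired data reach those better policies? How many more samples do they need?

We answer both, measuring a policy by its head-to-head performance against all policies covered by the reference. Our contributions are as follows.

1. **Methodological contribution.** We analyze two rules, *subtraction* and *trimming*, that turn any estimate of the unpreferred distribution into an aligned policy. Neither uses a reward, a link function or any preferred response.
2. **Theoretical contribution.** We characterize the preference models for which unpaired alignment can be consistent (Theorem 4.1). We give a formula for the minimax regret of every transitive model under four kinds of data (Theorem 4.2), and characterize the transitive models in which unpairing costs only a constant (Corollary 4.3). Each answer depends only on triples of responses.
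3. **Consequences for data collection.** Under Bradley–Terry preferences, unpairing costs a constant factor in sample size. If a fraction $q$ of the labels is flipped, it costs a factor of order $1+qN$. Under cyclic preferences, no amount of unpaired data suffices.

Section 2 reviews earlier guarantees, and Section 3 gives the setting and the two rules. Section 4 states the theorems, Section 5 evaluates them on standard models, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work: Limitations of Existing Guarantees

DDRO assumes that the reference policy is a mixture $p_{\rm ref}=tp^++(1-t)p^-$ of the preferred and unpreferred distributions, and it estimates $p^+$. Takahashi et al. (2026) obtain more stable training and a tighter bound for the same target. Even exact recovery of this target is a weak form of alignment.

**Proposition 2.1.** *Suppose that $N$ equally likely responses are strictly ranked and compared without noise. Then $p^+$ loses to the best response with probability at least $1-2/N$.*

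Indeed, the winner of a comparison is the best response only if that response was one of the two drawn.

For paired data, a stronger target is standard: a policy that beats or ties every competitor (Dudík et al., 2015; Munos et al., 2024). Offline guarantees for it require coverage conditions (Huang et al., 2024). These analyses observe which two responses met.

Unpaired data reveal only how often each response beats a random opponent, which is its Borda score. Borda scores are well studied in dueling bandits (Jamieson et al., 2015) and in reward learning (Siththaranjan et al., 2024). Shah and Wainwright (2018) show that counting wins is optimal for ranking when separation is measured in Borda scores. Mehta et al. (2023) pass from Borda scores to rewards through an assumption relating the two. Here the loss is head-to-head, and its relation to Borda scores is what must be determined. Lee et al. (2026) study the opposite operation, forming pairs from numerical rewards.

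To our knowledge, no earlier work characterizes consistency, or gives matching minimax bounds, for head-to-head alignment from unpaired comparisons.

## 3 Alignment from Unpreferred Responses

### 3.1 Problem Setting

A *preference* on a finite set is a function $P(y,z)\in[0,1]$ with $P(y,z)+P(z,y)=1$. It gives the probability that $y$ beats $z$. Its *margin* is $D=2P-1$, which we extend bilinearly to distributions. We write $y\succ z$ if $D(y,z)>0$.

**Assumption 3.1 (Data).** The prompt set $\mathcal X$ and the response set $\mathcal Y$ are finite, and $p_{\rm ref}>0$ is known. A comparison draws a prompt $x\sim p_{\rm x}$ and two independent responses from $p_{\rm ref}(\cdot\mid x)$. A preference $P_x$ then determines the winner $y^+$ and the loser $y^-$.

Let $\ell_x(y)=\sum_u p_{\rm ref}(u\mid x)P_x(u,y)$ be the *loss rate* of $y$. The loser and the winner have conditional distributions

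$$p^-=2\ell\,p_{\rm ref},\qquad p^+=2(1-\ell)\,p_{\rm ref}.$$

Thus the mixture assumption of DDRO holds exactly, with $t=1/2$. We compare four kinds of data:

- **pair:** $n$ independent records $(x,y^+,y^-)$;
- **unp:** $n$ records $(x,y^+)$ and $n$ records $(x,y^-)$, all independent;
- **$-$:** only the $n$ records $(x,y^-)$;
- **$+$:** only the $n$ records $(x,y^+)$.

A policy $\pi$ is *$N$-covered* if $\pi\le Np_{\rm ref}$. Every rule that selects one of $N$ reference samples is $N$-covered, even if it knows the true preference. The *regret* of a policy $\hat\pi$ is

$$\mathrm{Reg}_N(\hat\pi)=\max_{\pi\le Np_{\rm ref}}\mathbb E_x\,D_x\big(\pi(\cdot\mid x),\hat\pi(\cdot\mid x)\big).$$

Regret at most $\eta$ means that no $N$-covered policy has win rate above $(1+\eta)/2$ against $\hat\pi$. The learner's own policy need not be $N$-covered.

**Definition 3.2 (Preference model).** A *model* $\mathcal M$ is a nonempty collection of preferences on finite sets that is closed under two operations:

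1. relabeling, deleting or duplicating responses;
2. adding a response that surely loses to all the others.

Any family of preferences generates a model. For Bradley–Terry preferences, the second operation is the limit in which one reward tends to $-\infty$.

A *problem* consists of $\mathcal X,\mathcal Y,p_{\rm x},p_{\rm ref}$ and a finite class $\mathcal H$ of maps $x\mapsto P_x\in\mathcal M$. The learner knows all of these. For each kind of data $\bullet$, the minimax regret is

$$R_\bullet=\sup_{\text{problems with }\log|\mathcal H|\le d}\ \inf_{\hat\pi}\ \max_{P\in\mathcal H}\ \mathbb E\,\mathrm{Reg}_N(\hat\pi).$$

Throughout, $n\ge1$, $d\ge2$ and $N\ge4$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

### 3.2 Subtraction and Trimming: The Proposed Methods

Let $\hat p^->0$ be any estimate of $p^-$, such as a model fine-tuned on the unpreferred responses. Define

$$\hat\ell=\frac{\hat p^-}{2p_{\rm ref}},\qquad H_x^2=\sum_y\Big(\sqrt{\hat p^-(y\mid x)}-\sqrt{p^-(y\mid x)}\Big)^2,\qquad H^2=\mathbb E_xH_x^2.$$

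Maximum likelihood over $\mathcal H$ gives $\mathbb EH^2\le3d/n$ (Lemma A.1).

**Subtraction.** For $M>1$, set

$$\hat\pi_M=M\big(p_{\rm ref}-c(x)\,\hat p^-\big)_+,$$

where $c(x)>0$ makes the total mass one.

**Trimming.** Choose any $\alpha(x)\in[\frac1{16N},\frac1{8N}]$. The policy $\hat\pi_{\rm trim}$ conditions $p_{\rm ref}(\cdot\mid x)$ on the fraction $\alpha(x)$ of its mass where $\hat\ell_x$ is smallest, randomizing at the threshold.

**Related constructions.** The forms of both rules have precedents. DExperts steers generation away from a model of undesirable text (Liu et al., 2021). A clipped difference of distributions appears in speculative decoding (Leviathan et al., 2023), and a clipped linear weight appears in $\chi^2$-regularized alignment (Huang et al., 2025). Sriraman and Block (2026) analyze the win rate obtained by selecting high-scoring samples. Our contribution is the guarantee when the score is learned from the losers alone.

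### 3.3 Practical Use

Both policies can be sampled by rejection from $p_{\rm ref}$, using on average $M$ draws and at most $16N$ draws respectively. Our upper bounds hold prompt by prompt. It is therefore enough to calibrate the threshold so that the acceptance probability is correct within a factor of two.

## 4 Theoretical Analysis

### 4.1 When unpaired alignment is consistent

With paired data, a standard plug-in argument gives

$$R_{\rm pair}\le5N\sqrt{d/n}\tag{1}$$

for every model. For unpaired data, the answer depends on one pattern. A *reversal* is a triple of responses with

$$y\succ z\succ u\qquad\text{and}\qquad P(y,u)<P(z,u).$$

**Theorem 4.1 (Consistency dichotomy).** *Let $\mathcal M$ be any model.*

*(a) If $\mathcal M$ contains a reversal, there are $N$ and $c>0$ such that $R_{\rm unp}\ge c$ for all $n$ and $d$.*

*(b) If it contains none, then for every estimate $\hat p^-$ and all $M$ and $N$,*

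$$\mathrm{Reg}_N(\hat\pi_M)\le N\big(\sqrt{3/M}+4MH^2\big).$$

*Consequently $R_{\rm unp}\le R_-\le14N(d/n)^{1/3}$.*

*(c) For the model of all reversal-free preferences, $R_{\rm unp}\ge\frac1{24}\min\{1,N(d/n)^{1/3}\}$.*

The proof is in Appendix B. Thus, whenever some unpaired method is consistent for every $N$, subtraction is consistent too.

### 4.2 The minimax regret of every transitive model

We call a preference *transitive* if its responses can be ordered from best to worst so that, whenever $y,z,u$ appear in that order (repetitions allowed),

$$\max\{D(y,z),D(z,u)\}\ \le\ D(y,u)\ \le\ D(y,z)+D(z,u).$$

The left inequality is strong stochastic transitivity (SST), and the right one is the stochastic triangle inequality (STI). These are the nonparametric conditions of Yue et al. (2012). A model is transitive if all its members are.

From now on, a *triple* means such an ordered $(y,z,u)$ with $y\succ z$. To each triple we attach

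$$\varepsilon=D(y,z),\qquad p=P(u,z),\qquad\gamma=P(u,z)-P(u,y),\qquad\kappa=1+\frac{p\,\varepsilon}{\gamma+\varepsilon/N}.\tag{2}$$

Here $p$ is the probability that $u$ upsets $z$, and $\gamma$ is how much that probability drops when $y$ replaces $z$. SST gives $\gamma\ge0$ and $p\le1/2$, so $1\le\kappa\le N$. For $k\in\{1,\kappa,N\}$, define

$$\rho_k(h)=\sup_{\text{triples of }\mathcal M}\ \min\Big\{\varepsilon,\ \frac{kN^2h}{\varepsilon}\Big\}.$$

**Theorem 4.2 (The price of unpairing).** *For every transitive model and all $n,d,N$,*

$$R_{\rm pair}\asymp\rho_1(d/n),\qquad R_{\rm unp}\asymp R_-\asymp\rho_\kappa(d/n),\qquad R_+\asymp\rho_N(d/n),$$

*where the implied constants are absolute. Trimming attains the middle rate: there is an absolute constant $C$ such that, for every estimate $\hat p^-$ and every $h>0$,*

$$\mathrm{Reg}_N(\hat\pi_{\rm trim})\le C\rho_\kappa(h)\,(1+H^2/h).\tag{3}$$

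The proof is in Appendix C. In particular, adding an independent preferred collection of equal size improves the minimax regret by at most a constant factor in every transitive model.

To see where $\kappa$ comes from, suppose that $y$ and $z$ each have reference mass $1/N$. They meet with probability of order $N^{-2}$, and paired data identify those meetings. In the preferred collection, the meetings are hidden among the many easy wins of $y$ and $z$. In the unpreferred collection, they are hidden only among upsets. If upsets are rare, or are themselves informative about which response is better, little is lost.

**Corollary 4.3.** *For a transitive model, $R_{\rm unp}/R_{\rm pair}$ is bounded uniformly in $n,d,N$ if and only if there is $K<\infty$ such that every triple satisfies*

$$P(u,y)\le\Big(1-\frac{D(y,z)}K\Big)P(u,z).\tag{4}$$

### 4.3 Unknown coverage

Trimming needs to know $N$. Subtraction handles all $N$ at once, and it does not need STI.

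**Theorem 4.4.** *Suppose that every $P_x$ satisfies SST. Let $\kappa_N\ge1$ be an upper bound on $\kappa$ over their triples. Then for every estimate $\hat p^-$ and all $M$ and $N$,*

$$\mathrm{Reg}_N(\hat\pi_M)\le N\big(9\kappa_N/M+12MH^2\big).$$

The proof is in Appendix D. Bradley–Terry preferences satisfy (4) with $K=1$, so we may take $\kappa_N=2$. With maximum likelihood, $n>d$ and $M=\sqrt{n/d}$, a single policy then satisfies

$$\mathbb E\sup_N\frac{\mathrm{Reg}_N(\hat\pi_M)}N\le54\sqrt{d/n}.$$

### 4.4 Connection to existing methods

For $M=2$ and $\hat p^-=p^-$, subtraction returns $2p_{\rm ref}-p^-=p^+$, the target of DDRO. More generally, when no clipping occurs,

$$\hat\pi_M=\frac{p_{\rm ref}-(1-t)\hat p^-}{t},\qquad t=1/M.$$

This is the mixture identity of Higuchi and Suzuki, with $t$ treated as a regularization parameter. Its true value is $1/2$. Under (4), shrinking it to order $\sqrt{d/n}$ and clipping at zero gives a minimax-optimal policy, even among methods that see the pairs.

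Their motivating example is a three-cycle, which is a reversal. The distribution $p^+$ can be estimated consistently in that model, but Theorem 4.1(a) shows that no unpaired method achieves vanishing regret over it.

## 5 Examples

The table gives the order of the sample size needed for small regret $\eta$.

| Preference model | Paired | Unpaired, or unpreferred only | Preferred only |
|---|---|---|---|
| Noiseless rankings | $dN^2/\eta$ | $dN^2/\eta$ | $dN^3/\eta$ |
| Log-concave noise (Bradley–Terry, Thurstone) | $dN^2/\eta^2$ | $dN^2/\eta^2$ | $dN^3/\eta^2$ |
| Student noise, $\nu$ degrees of freedom | $dN^2/\eta^2$ | $dN^{2+1/(\nu+1)}/\eta^2$ | $dN^3/\eta^2$ |
| Bradley–Terry with flip rate $q\le1/4$ | $dN^2/\eta^2$ | $dN^2(1+qN)/\eta^2$ | $dN^3/\eta^2$ |
| All reversal-free preferences | $dN^2/\eta^2$ | $dN^3/\eta^3$ | not treated |

The last row follows from (1), Theorem 4.1 and the second row. For the other rows we compute $\kappa$.

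**Noiseless rankings.** Every triple has $\varepsilon=1$ and $\gamma=p$, so $\kappa\le2$. In any model, a triple involving an added sure loser also has $\gamma=p$. Such triples do not affect the rates below.

**Log-concave noise.** Let $P(y,z)=F(r(y)-r(z))$, where $F$ has an even density that is nonincreasing on $[0,\infty)$. Monotonicity gives SST, and concavity of $F$ on $[0,\infty)$ gives STI. With $\bar F=1-F$ and consecutive reward gaps $a,b$,

$$\varepsilon=2F(a)-1,\qquad p=\bar F(b),\qquad\gamma=\bar F(b)-\bar F(a+b).$$

If the density is log-concave, so is $\bar F$, and hence $\bar F(a+b)\bar F(0)\le\bar F(a)\bar F(b)$. This says $\gamma\ge p\varepsilon$, so $\kappa\le2$. Every $\varepsilon\in(0,1)$ occurs, and therefore $\rho_\kappa(h)\asymp\rho_1(h)\asymp\min\{1,N\sqrt h\}$.

**Student noise.** With constants depending on $\nu$, we have $p\asymp(1+b)^{-\nu}$ and $\gamma\gtrsim\varepsilon(1+b)^{-\nu-1}$. The reverse bound on $\gamma$ holds for $a\le1$. Thus $\kappa\lesssim N^{1/(\nu+1)}$, and this order is attained for every $a\le1$ at $1+b=N^{1/(\nu+1)}$.

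**Flipped labels.** Let $P=q+(1-2q)P_0$, where $P_0$ is Bradley–Terry, and put $p_0=P_0(u,z)$. Then $\gamma\ge\varepsilon p_0$ and $p\le q+p_0$, so $\kappa\le2+qN$. For each $a$, we have $\kappa\to1+qN$ as $b\to\infty$.

The equality of rates under Bradley–Terry is specific to alignment. For two equally likely responses, distinguishing a small upset probability $\delta$ from $2\delta$ takes order $1/\delta$ pairs but order $1/\delta^2$ unpaired samples. Unpairing loses information about the preference without changing the order of the minimax regret.

## 6 Conclusion

Unpaired comparisons permit consistent alignment exactly when the preference model has no reversal. For transitive models, their cost is determined by the three-response quantity $\kappa$, and the optimal rate needs only a model of the unpreferred responses.

The results have the following limits.

- The data compare two independent reference samples. Datasets built by choosing the best of several responses are not covered.
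- The upper bounds still apply when the two collections are halves of the same comparisons. The unpaired lower bounds concern independent collections, since otherwise pairs might be rematched through their prompts.
- The rates are worst-case over problems, including arbitrarily large reward gaps, and any misspecification of $p^-$ enters through $H^2$.
- We report no experiments.

## Appendix A. Auxiliary Lemmas

When a prompt is fixed, we drop it from the notation. We replace each response by a subinterval of $[0,1]$ whose length is its reference probability. Then $p_{\rm ref}$ becomes Lebesgue measure, and $N$-covered policies have densities at most $N$. We have

$$\ell(z)-\ell(y)=\frac12\int_0^1\big(D(y,u)-D(z,u)\big)\,du.\tag{5}$$

Under SST we arrange the intervals from best to worst. Then $D(y,z)$ is nonincreasing in $y$ and nondecreasing in $z$, so the integrand in (5) is nonnegative when $y\le z$. For a triple with $\kappa\le k$, definition (2) also gives

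$$\tfrac12\big(D(y,u)-D(z,u)\big)=\gamma\ge D(y,z)\Big(\frac{P(u,z)}k-\frac1N\Big)_+.\tag{6}$$

Under SST, this inequality is trivially true when $y\le z\le u$ and $D(y,z)=0$.

Squared Hellinger distance means $\sum(\sqrt q-\sqrt{q'})^2$. It is subadditive over products, and its square root bounds total variation. The next two lemmas are standard; the second is a form of Assouad's method (Tsybakov, 2009).

**Lemma A.1.** *Consider maximum likelihood from $n$ independent observations, over at most $e^d$ distributions that include the true one. Its expected squared Hellinger error is at most $3d/n$.*

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A candidate at squared distance at least $s$ has likelihood no smaller than the truth with probability at most $e^{-ns/2}$. The error therefore exceeds $s$ with probability at most $\min\{1,e^{d-ns/2}\}$. Integrating gives $2(d+1)/n\le3d/n$. ∎

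**Lemma A.2.** *Fix a reference distribution, two preferences $P^0,P^1\in\mathcal M$ and two $N$-covered distributions $\pi^0,\pi^1$. Suppose that $L_i(q)=D^i(\pi^i,q)$ satisfies $L_i(q)\ge0$ and $L_0(q)+L_1(q)\ge\Delta$ for every distribution $q$. Let $v_\bullet$ be the squared Hellinger distance between the laws of one record under $P^0$ and $P^1$, with $v_{\rm unp}=v_++v_-$. Then*

$$R_\bullet\ge\frac\Delta4\min\Big\{1,\frac d{8nv_\bullet}\Big\}.$$

*Proof.* Let $J=\lfloor d\rfloor\ge d/2$ and $w=\min\{1,J/(4nv_\bullet)\}$. Take $J$ prompts of probability $w/J$ each, and let $\mathcal H$ contain all $2^J$ assignments of $P^0$ or $P^1$ to them. Put the remaining probability on one prompt with preference $P^0$, where the regret is nonnegative.

Two assignments that differ at one prompt give data laws at squared Hellinger distance at most $nwv_\bullet/J\le1/4$. Their total variation distance is at most $1/2$, so the two expected regrets at that prompt sum to at least $\Delta/2$. Averaging over assignments and summing over prompts gives $w\Delta/4$. ∎

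**Lemma A.3.** *Fix a prompt. There is a function $B\ge0$ with $\mathbb E_{z\sim\hat\pi_M}B(z)\le2MH_x^2$ such that, for every $z$ and every set $U\subset[0,1]$ of measure $m$,*

$$\int_U\big(\ell(z)-\ell(y)\big)\,dy\le\frac{3\ell(z)}{2M}+mB(z).$$

*Proof.* Put $\lambda=1/(2c(x))$ and $e=\sqrt\ell-\sqrt{\hat\ell}$. The density of $\hat\pi_M$ is $M(1-\hat\ell/\lambda)_+$, and $\int e^2=H_x^2/2$. Define

$$B(z)=MH_x^2+(\ell(z)-\lambda)_+.$$

Let $\tau=\min\{\ell(z),\lambda\}$. The map $s\mapsto(\tau-s^2)_+$ is $2\sqrt\tau$-Lipschitz, so

$$\ell(z)-\ell(y)\le(\ell(z)-\lambda)_++(\tau-\hat\ell(y))_++2\sqrt\tau\,|e(y)|.$$

Since $\tau\le\lambda$, we have $\int(\tau-\hat\ell)_+\le\tau\int(1-\hat\ell/\lambda)_+=\tau/M$. By Cauchy–Schwarz,

$$2\sqrt\tau\int_U|e|\le\sqrt{2\tau m}\,H_x\le\frac\tau{2M}+mMH_x^2.$$

This proves the integral bound.

Next we show that $(1-\hat\ell/\lambda)_+(\ell-\lambda)_+\le2e^2$ pointwise. Where the left side is nonzero, write $\sqrt\ell=\sqrt\lambda(1+i)$ and $\sqrt{\hat\ell}=\sqrt\lambda(1-j)$, with $i\ge0$ and $0\le j\le1$. The left side then equals

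$$\lambda\,j(2-j)\,i(2+i)\le\lambda(4ij+2i^2)\le2\lambda(i+j)^2=2e^2.$$

Integrating gives $\mathbb E_{\hat\pi_M}(\ell-\lambda)_+\le MH_x^2$, which bounds the mean of $B$. ∎

## Appendix B. Proof of Theorem 4.1

**The paired bound (1).** Given the prompt, a paired record has density $2P(y^+,y^-)$. Let $\hat P$ be the maximum likelihood estimate, with squared Hellinger error $H_{{\rm pair},x}^2$ at prompt $x$. Since $|D-\hat D|\le4|\sqrt P-\sqrt{\hat P}|$,

$$\iint(D-\hat D)^2\le8H_{{\rm pair},x}^2.\tag{7}$$

Because $\hat D$ is antisymmetric, the minimax theorem gives an $N$-covered $\hat\pi$ with $\hat D(\pi,\hat\pi)\le0$ for every $N$-covered $\pi$. Both densities have $L^2$ norm at most $\sqrt N$. Cauchy–Schwarz gives $D(\pi,\hat\pi)\le\sqrt8\,NH_{{\rm pair},x}$, and Lemma A.1 yields (1).

**Part (a).** Let $y\succ z\succ u$ be a reversal. Write $\varepsilon=D(y,z)>0$, $\delta=D(z,u)>0$ and $\delta'=D(y,u)<\delta$. Choose $s\in(0,1)$ and then $k\in\{2,3\}$ such that

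$$\varepsilon s=(\delta-\delta')(1-s),\qquad\varepsilon s/k\ne\delta(1-s).\tag{8}$$

Use one prompt, with $k$ responses of mass $s/k$ each and one copy of $u$ of mass $1-s$. Under hypothesis $j\le k$, response $j$ is a copy of $y$, and the other $k-1$ are copies of $z$. Note that $\log k\le d$. Take $N$ large enough that every policy is $N$-covered.

The mean margins of $y$ and $z$ against the reference are

$$\varepsilon s(1-1/k)+\delta'(1-s)\qquad\text{and}\qquad-\varepsilon s/k+\delta(1-s).$$

They are equal by (8). Hence $p^+$ and $p^-$ do not depend on $j$, and neither does the law of the data.

Draw $j$ uniformly. The type ($y$, $z$ or $u$) of the learner's response then has distribution

$$\nu_q=\big(q/k,\ q(1-1/k),\ 1-q\big)$$

for some $q\in[0,1]$. The competitor can play any fixed type, so the average regret is at least

$$f(q)=\max\{D(y,\nu_q),D(z,\nu_q),D(u,\nu_q)\}.$$

Suppose that $f(q)\le0$. Then $q>0$, because $z\succ u$. Since $D(\nu_q,\nu_q)=0$ and both $y$ and $z$ have positive weight, we get $D(y,\nu_q)=D(z,\nu_q)=0$. Subtracting these equations gives $q=s$, and then $D(z,\nu_s)=0$ contradicts (8). So the continuous function $f$ has a positive minimum on $[0,1]$.

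**Part (b).** Fix a prompt and a response $z$. Let $U=\{y:y\succ z\}$ have measure $m$, and put $\psi(z)=\int_UD(y,z)\,dy\le m$. Every $N$-covered $\pi$ satisfies $D(\pi,z)\le N\psi(z)$.

We claim that $D(y,u)\ge D(z,u)$ for all $y\in U$ and $u\notin U$. If $z\succ u$, this is the absence of reversals. Otherwise $D(z,u)=0$, and $D(y,u)<0$ would make $u\succ y\succ z$ a reversal.

Now integrate (5) over $y\in U$. By the claim, the points $u\notin U$ contribute a nonnegative amount. By antisymmetry, the points $u\in U$ contribute $m\psi(z)/2$. Lemma A.3 therefore gives

$$\frac{m\psi(z)}2\le\frac3{2M}+mB(z).$$

If $\psi(z)>0$, dividing by $m\ge\psi(z)$ gives $\psi(z)\le3/(M\psi(z))+2B(z)$. In all cases, it follows that $\psi(z)\le\sqrt{3/M}+2B(z)$. Averaging over $z\sim\hat\pi_M$ and over prompts proves the regret bound.

For $n>d$, take $M=(n/d)^{2/3}$ and apply Lemma A.1. For $n\le d$, the minimax bound is trivial because regret is at most one.

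**Part (c).** Let $m=\min\{1/(2N),(d/n)^{1/3}/6\}\le1/8$. Give five responses the masses

$$m,\qquad m,\qquad\tfrac12-2m,\qquad2m,\qquad\tfrac12-2m.$$

Under $P^0$, response $i$ surely beats $j$ for $1\le i<j\le4$, and response $5$ ties with every response. This preference has no reversal. Its loss rates are

$$\tfrac14-\tfrac m2,\qquad\tfrac14+\tfrac m2,\qquad\tfrac12,\qquad\tfrac34,\qquad\tfrac12.$$

Obtain $P^1$ by exchanging $1\leftrightarrow2$ and $3\leftrightarrow5$. Only the first two loss rates change. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max(a,b)$, we get $v_-\le16m^3$ and $v_+\le6m^3$. Hence $8nv_{\rm unp}\le d$.

Let $\pi^0$ put mass $Nm$ on response $1$ and the rest on response $5$. It is $N$-covered because $N(\frac12-2m)\ge1$. Let $\pi^1$ be its image under the exchange. Then

$$L_0(q)=Nm\big(1-q(1)-q(5)\big),\qquad L_1(q)=Nm\big(1-q(2)-q(3)\big).$$

Lemma A.2 with $\Delta=Nm$ gives $R_{\rm unp}\ge Nm/4$, which implies the claim. ∎

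## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

Throughout, $C$ denotes an absolute constant. Considering the two terms of the minimum that defines $\rho_k$ shows that every triple satisfies

$$\varepsilon\le\rho_k(h)\Big(1+\frac{\varepsilon^2}{kN^2h}\Big),\qquad k\in\{1,\kappa,N\}.\tag{9}$$

### C.1 Upper bound from unpreferred responses

Fix a prompt and order $[0,1]$ by the true preference. The proof separates two kinds of mistakes. Some are offset by the learner's wins against the competitor. All the others force a visible gap in loss rates.

**Step 1: coupling with the true top responses.** The trimming policy has density $g/\alpha$, where $0\le g\le1$. Here $g=1$ where $\hat\ell$ is below the threshold, and $g=0$ where it is above.

Couple $z\sim\hat\pi_{\rm trim}$ maximally with $y$ uniform on $[0,\alpha]$. On the event $y\ne z$, the subprobability densities of $y$ and $z$ are $(1-g)\mathbf 1_{[0,\alpha]}/\alpha$ and $g\mathbf 1_{(\alpha,1]}/\alpha$. On this event, therefore,

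$$y\le\alpha<z,\qquad\ell(y)\le\ell(z),\qquad\hat\ell(y)\ge\hat\ell(z).$$

Put $G=\ell(z)-\ell(y)$ and $S=\sqrt{\ell(z)}-\sqrt{\ell(y)}$. With $e=\sqrt\ell-\sqrt{\hat\ell}$, we have $0\le S\le e(z)-e(y)$. The same holds for $G$, with $\ell-\hat\ell$ in place of $e$. Hence

$$\mathbb ES^2\le\frac2\alpha\int e^2=\frac{H_x^2}\alpha,\qquad\mathbb EG^2\le\frac2\alpha\int(\ell-\hat\ell)^2.\tag{10}$$

**Step 2: removing the mistakes that are offset.** Let $\varphi(u)=D(u,2\alpha)$, a nonincreasing function, and define

$$\xi=D(y,z)\,\mathbf 1\{D(y,z)>2\varphi(z)_+\}.$$

We claim that every $N$-covered $\pi$ satisfies

$$D(\pi,\hat\pi_{\rm trim})\le\tfrac54\,\mathbb E\xi.\tag{11}$$

First, for all $u$ and $z$,

$$D(u,z)\le\varphi(u)_++\varphi(z)_--\mathbf 1\{u>2\alpha\}\varphi(z)_+.$$

If $u>2\alpha$, this follows from $D(u,z)\le D(2\alpha,z)=-\varphi(z)$. If $u,z\le2\alpha$, it follows from $D(u,z)\le D(u,2\alpha)$. If $u\le2\alpha<z$, it is STI.

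Since $2\alpha N\le1/4$, the policy $\pi$ puts mass at least $3/4$ on $(2\alpha,1]$. Moreover, $\mathbb E_\pi\varphi_+\le2N\int_0^\alpha\varphi\le\frac14\mathbb E\varphi(y)$. Therefore

$$D(\pi,\hat\pi_{\rm trim})\le\mathbb E\big[\tfrac14\varphi(y)+\varphi(z)_--\tfrac34\varphi(z)_+\big].$$

If $z>2\alpha$, then $\varphi(z)_+=0$ and $\xi=D(y,z)$. By SST, $\xi$ bounds both $\varphi(y)$ and $\varphi(z)_-$. If $z\le2\alpha$, then $\varphi(z)\ge0$, and STI gives $\varphi(y)\le D(y,z)+\varphi(z)\le\xi+3\varphi(z)$. In both cases the bracket is at most $5\xi/4$, which proves (11).

**Step 3: the remaining mistakes are visible.** Suppose that $\xi>0$. Put $z'=\max\{z,2\alpha\}$ and $m=z'-y$. Then

$$m\ge\alpha,\qquad z'\le2m,\qquad1/N\le16m.$$

Let $k$ be the largest value of $\kappa$ among the triples $(y,z,u)$ with $u\ge z$, and let $b=\int_{z'}^1P(u,z)\,du$. We bound $\frac12(D(y,u)-D(z,u))$ from below on four ranges.

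- For $u<y$, it is nonnegative.
- For $y\le u\le z$, it is at least $\xi/2$ by STI.
- For $z<u\le z'$, it is at least $\xi/4$, because $D(y,u)\ge\xi$ and $D(z,u)\le\varphi(z)<\xi/2$.
- For $u>z'$, we use (6).

By (5), these bounds give

$$G\ge\frac{\xi m}4+\xi\Big(\frac bk-16m\Big)_+.\tag{12}$$

It follows that $\xi m\le4G$ and $\xi b\le64kG$. Since $\ell(z)\le z'+b\le2m+b$, we obtain $\xi\ell(z)\le72kG$. Consequently

$$S^2\ge\frac{G^2}{4\ell(z)}\ge\frac{\xi G}{288k}\ge\frac{\alpha\xi^2}{1152k}.$$

**Step 4: conclusion.** Apply (9) to a triple attaining $k$. Its margin $\varepsilon$ equals $\xi$, so

$$\xi\le\rho_\kappa(h)\Big(1+\frac{1152S^2}{\alpha N^2h}\Big).$$

This also holds when $\xi=0$. By (10) and $\alpha N\ge1/16$, we get $\mathbb E\xi\le\rho_\kappa(h)(1+CH_x^2/h)$. Combining this with (11) and averaging over prompts proves (3). Taking $h=d/n$ and using Lemma A.1 gives $R_{\rm unp}\le R_-\le C\rho_\kappa(d/n)$.

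### C.2 Upper bound from preferred responses

Estimate $p^+$ by maximum likelihood over $\mathcal H$, with squared Hellinger error $H_{+,x}^2$ at prompt $x$. Trim using $\hat\ell=1-\hat p^+/(2p_{\rm ref})\in[0,1]$. Since $|\ell-\hat\ell|\le2|\sqrt{1-\ell}-\sqrt{1-\hat\ell}|$, we have $\int(\ell-\hat\ell)^2\le2H_{+,x}^2$.

The second bound in (10), and the bounds (11) and (12), did not use how $\hat\ell$ was obtained. They give $\mathbb EG^2\le4H_{+,x}^2/\alpha$ and $\xi\le4G/\alpha$. Thus $\mathbb E\xi^2\le CN^3H_{+,x}^2$. Now (9) with $k=N$, together with (11) and Lemma A.1, gives $R_+\le C\rho_N(d/n)$.

### C.3 Upper bound from pairs

Let $\hat P\in\mathcal H$ be the maximum likelihood estimate. At each prompt, order $[0,1]$ by $\hat P_x$, and let $\hat\pi$ be uniform on $[0,\alpha]$ with $\alpha=1/(8N)$.

Let $u\sim\pi$ and $z\sim\hat\pi$ be independent, where $\pi$ is $N$-covered, and put $A=\mathbb E\hat D(z,\alpha)\ge0$. By SST,

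$$\hat D(u,z)_+\le\mathbf 1\{u\le\alpha\}\hat D(u,\alpha),\qquad\hat D(u,z)_-\ge\mathbf 1\{u>\alpha\}\hat D(z,\alpha).$$

Hence $\mathbb E\hat D_+\le A/8$ and $\mathbb E\hat D_-\ge7A/8$, so $\mathbb E[\hat D+|\hat D|/2]\le0$.

Let $\delta=|D(u,z)-\hat D(u,z)|$. If $\delta>|\hat D|/2$, then $\varepsilon=\max\{|D|,|\hat D|\}$ lies in $[\delta/2,3\delta]$. Every positive margin in $\mathcal M$ belongs to a triple whose last two entries coincide, so (9) applies to this $\varepsilon$. In all cases, therefore,

$$D\le\hat D+\frac{|\hat D|}2+2\rho_1(h)\Big(1+\frac{9\delta^2}{N^2h}\Big).$$

The joint density of $(u,z)$ is at most $8N^2$, so (7) gives $\mathbb E\delta^2\le64N^2H_{{\rm pair},x}^2$. Taking expectations with $h=d/n$ proves $R_{\rm pair}\le C\rho_1(d/n)$.

### C.4 Lower bounds

Fix a triple $(y,z,u)$, with parameters as in (2). Take four responses $A,A',U,O$ with masses

$$1/N,\qquad1/N,\qquad\beta,\qquad1-2/N-\beta,$$

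where $0\le\beta\le1/2$. Responses of zero mass are omitted. Under $P^0$, the responses $A,A',U$ are copies of $y,z,u$, and $O$ is a sure loser. Under $P^1$, the roles of $A$ and $A'$ are exchanged.

Let $\pi^0$ and $\pi^1$ be the point masses at $A$ and $A'$. Both are $N$-covered. SST gives $L_0(q)\ge\varepsilon(1-q(A))$ and $L_1(q)\ge\varepsilon(1-q(A'))$. So Lemma A.2 applies with $\Delta=\varepsilon$.

*Paired data.* Take $\beta=0$. Only the records $(A,A')$ and $(A',A)$ change probability, and

$$v_{\rm pair}=\frac2{N^2}\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)^2\le\frac{4\varepsilon^2}{N^2}.$$

*The other kinds of data.* Take $\beta=\varepsilon/(2N\gamma+2\varepsilon)$. Then $\beta\gamma\le\varepsilon/(2N)$ and $\beta p=(\kappa-1)/(2N)$. The exchange swaps the loss rates $\ell_y$ and $\ell_z$ of the first two responses, and leaves the others unchanged. These rates satisfy

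$$\ell_z-\ell_y=\frac\varepsilon N+\beta\gamma\le\frac{3\varepsilon}{2N},\qquad\ell_z\ge\frac1N+\beta p\ge\frac\kappa{2N},\qquad\ell_y\le\frac1N+\beta p\le\frac12.$$

It follows that

$$v_-\le\frac4N\,\frac{(\ell_z-\ell_y)^2}{\ell_z}\le\frac{18\varepsilon^2}{\kappa N^2},\qquad v_+\le\frac4N\,\frac{(\ell_z-\ell_y)^2}{1-\ell_y}\le\frac{18\varepsilon^2}{N^3}.$$

Since $\kappa\le N$, we also have $v_{\rm unp}\le36\varepsilon^2/(\kappa N^2)$.

For each kind of data, with the corresponding $k\in\{1,\kappa,N\}$, Lemma A.2 now gives

$$R_\bullet\ge\frac1{1152}\min\Big\{\varepsilon,\frac{kN^2d}{n\varepsilon}\Big\}.$$

Taking the supremum over triples completes the proof of Theorem 4.2. ∎

### C.5 Proof of Corollary 4.3

Condition (4) says that $p\varepsilon\le K\gamma$. It implies $\kappa\le1+K$, and hence $\rho_\kappa\le(1+K)\rho_1$.

Conversely, fix a triple and $N$, and choose $n,d$ with $d/n=h:=\varepsilon^2/(\kappa N^2)$. Then $\rho_\kappa(h)\ge\varepsilon$, whereas $\rho_1(h)\le N\sqrt h=\varepsilon/\sqrt\kappa$. By Theorem 4.2, $R_{\rm unp}/R_{\rm pair}\ge\sqrt\kappa/C$. If this ratio is uniformly bounded, then $\kappa$ is bounded over all triples and all $N$. Letting $N\to\infty$ gives (4). ∎

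## Appendix D. Proof of Theorem 4.4

Fix a prompt, order $[0,1]$ by the preference, and write $k=\kappa_N$. For $z\in[0,1]$, put

$$a(z)=\int_0^{1/N}D(u,z)\,du.$$

Since $D(\cdot,z)$ is nonincreasing, every $N$-covered $\pi$ satisfies $D(\pi,z)\le Na(z)$.

Suppose that $a=a(z)>0$. Let $m=\max\{z,1/N\}$, and define

$$\psi=\int_0^zD(y,z)\,dy,\qquad\chi=\int_z^mD(z,u)\,du,\qquad b=\int_m^1P(u,z)\,du.$$

Then $a\le\psi-\chi\le\psi$. Let $I=\int_0^z(\ell(z)-\ell(y))\,dy$. Substitute (5) and split the integral over $u$ into three ranges.

- The range $u\le z$ contributes $z\psi/2$, by antisymmetry.
- The range $z<u\le m$ contributes at least $((m-z)\psi-z\chi)/2$, by SST.
- The range $u>m$ contributes at least $\psi(b/k-1/N)_+$, by (6).

The first two contributions sum to at least $m(\psi-\chi)/2$. Therefore

$$I\ge\frac{am}2+a\Big(\frac bk-m\Big)_+,$$

which gives $am\le2I$ and $ab/k\le2I$. Using $z\le m$, $\ell(z)\le m+b$ and Lemma A.3 with $U=[0,z]$, we obtain

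$$a\Big(z+\frac{\ell(z)}k\Big)\le2am+\frac{ab}k\le6I\le\frac{9\ell(z)}M+6zB(z).$$

Hence $a(z)\le9k/M+6B(z)$, and this also holds when $a(z)\le0$. Averaging over $z\sim\hat\pi_M$ and over prompts gives

$$\mathrm{Reg}_N(\hat\pi_M)\le N\big(9\kappa_N/M+12MH^2\big).\qquad∎$$
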